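# A lower bound for the accelerated one-sided Frank-Wolfe algorithm on small MAP-MRF instances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of calls to a linear minimization oracle (`lmo`) made by the accelerated dual proximal point algorithm of Kolmogorov and Pock. For a fixed Lagrangian relaxation they bound its error after $N$ calls by $O(\log^2N/N^2)$, with a constant that depends on the instance. We show that no exponent better than $2/5$ holds uniformly over instances.

Fix the parameters as their theorem prescribes, and solve the subproblems by away-step, pairwise or decomposition-invariant Frank-Wolfe steps with line search. Then for every large $N$ there is a pairwise Markov random field with $O(\log N)$ nodes and costs in $\{0,1,+\infty\}$ on which the dual gap after $N$ calls is $\Omega(N^{-2/5})$. On these instances the algorithm is polynomially slower than subgradient ascent, and the constant in its rate is exponential in the number of nodes.

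More generally, for Nesterov's momentum and inner tolerances of order $k^{-\alpha}$ with $2<\alpha\le4$, we prove the lower bound $\Omega(N^{-2/p})$, where $p=\min\{\alpha+1,2\alpha-2\}$. For $3<\alpha\le4$, an upper bound for away steps matches it up to a logarithmic factor. Fully corrective inner steps are not covered.

## 1 Introduction

This paper is about linear programs written as saddle problems:

$$\min_{x\in\mathcal P}\max_y\ \mathcal L(x,y):=f(x)+\langle y,Ax\rangle.\tag{1}$$

Here $f$ is linear, $A$ is a matrix, and $\mathcal P$ is a polytope that contains a solution of $Ax=0$. The polytope is accessed through an oracle `lmo`, which returns a vertex minimizing a given linear function. We write $H(y)=\min_{x\in\mathcal P}\mathcal L(x,y)$ for the dual function, $y^\star$ for a maximizer, and $H^\star=H(y^\star)$.

Kolmogorov and Pock [12] gave two algorithms for a class of problems that contains (1).

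- The first applies an accelerated proximal point method to $H$. It solves the $k$-th subproblem to accuracy $\Theta(k^{-\alpha})$, $\alpha>4$, by a linearly convergent Frank-Wolfe (FW) method. Their Theorem 12 names away-step FW (AFW) and the decomposition-invariant conditional gradient method (DiCG). For coercive $-H$ it gives a dual gap and an infeasibility of $O(1/n^2)$ after $O(n\log n)$ calls to `lmo`.
- The second is an inexact primal-dual method. It gives a gap of $O(1/n)$ for the same number of calls.

**Uniform rates.** The constant in the first bound depends on the linear rate of the inner method, and so on the instance. The $O(1/\sqrt N)$ bound of subgradient ascent depends only on $\|y^\star\|$ and the diameter of $A\mathcal P$. We ask which rate the first algorithm has if its constant must be polynomial in these two quantities and in the size of the instance.

**Contributions.** We construct Lagrangian relaxations of MAP inference in Markov random fields (MRFs) with $O(\log N)$ nodes and $\|y^\star\|\le4$. For a fixed proximal parameter, the dual gap of the first algorithm after $N$ calls obeys the following bounds.

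| Tolerance $\Theta(k^{-\alpha})$ | Lower bound (Theorem 4) | Upper bound for AFW (Theorem 3) |
|---|---|---|
| $\alpha>4$, as in [12, Theorem 12] | $\Omega(N^{-2/5})$ | $\tilde O(N^{-2/(\alpha+1)})$ |
| $3<\alpha\le4$ | $\Omega(N^{-2/(\alpha+1)})$ | $\tilde O(N^{-2/(\alpha+1)})$ |
| $2<\alpha\le3$ | $\Omega(N^{-1/(\alpha-1)})$ | none claimed |

Thus $2/5$ is the supremum of the uniform exponents under the prescribed tolerances. In the worst case the algorithm is polynomially slower than subgradient ascent for every $\alpha>3$. For every $\alpha>2$ it is polynomially slower than the second algorithm of [12]. This does not contradict [12], where the instance is fixed as $N$ grows.

The lower bounds hold under the following restrictions.

- The parameters are chosen before the instance, and the dual starting point is $0$. The primal starting point and the tie-breaking are arbitrary.
- Each inner step is a search along one direction, as defined in Section 2. This covers AFW and DiCG with line search. It does not cover the re-optimization over all stored atoms used in the experiments of [12].
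- For $\alpha\ge4$, all momentum sequences of [12, Theorem 12] are allowed. For $\alpha<4$ we need a further condition, which holds for Nesterov's sequence and for the sequence $t_k=(k+1)/2$ used in those experiments.

### 1.1 Motivating example

The main application in [12] is the relaxation of a MAP-MRF problem obtained by decomposing its graph into trees. Our instances have this form, and we describe them in terms of blocks and links.

A *block* has a few Boolean variables (*bits*), a list of allowed assignments (*patterns*), and a cost for each pattern. A *link* goes from a bit of one block to a bit of another and requires them to be equal.

This is a pairwise MRF. Each block is a node whose labels are its patterns. Each link is a binary node joined to its two blocks. Such an edge costs $0$ if its two labels agree on the bit and $+\infty$ otherwise. The stars centered at the blocks are trees that partition the edges.

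The Lagrangian relaxation for this decomposition is problem (1). A point $x$ consists of a probability distribution on the patterns of each block, so $\mathcal P$ is a product of simplices, and $f(x)$ is the expected cost. For a bit $b$, let $b(x)$ be its expectation. The coordinate of $Ax$ for a link from $b$ to $b'$ is the *residual* $b(x)-b'(x)$. In [12, Section 1.1] a shared bit carries a pair of multipliers $(y_v,-y_v)$, which only changes the proximal parameter by a factor of two.

### 1.2 Related work

The first algorithm of [12] accelerates a method of Swoboda and Kolmogorov [18]. Its inner rate comes from the analyses of AFW [13, 4] and DiCG [7, 2]. For objectives that are not strongly convex, these analyses involve a Hoffman constant. A large Hoffman constant weakens the guarantee, but it does not show that the warm-started algorithm is slow. Uniform rates of $O(1/\sqrt N)$ are known for other FW methods [21]. Smoothing gives $O(1/N)$ for MAP-MRF relaxations when marginals can be computed [11].

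The standard lower bounds for `lmo` methods are due to Jaggi [10] and Lan [14]. Giang-Tran and Shafiee [9] adapted them to saddle problems with an `lmo` on one side, and Garber [6] proved lower bounds for weak proximal oracles. These results apply to whole classes of algorithms, and the dimension of their instances grows at least linearly with $N$. No bound that applies to all `lmo` methods can show a rate for (1) slower than $N^{-1/2}$. Our bound concerns one family of algorithms, holds in dimension $O(\log N)$, and goes below that rate. We are not aware of an earlier lower bound for the algorithm of [12].

The construction uses several known ideas.

- Průša and Werner [16] showed how to encode arithmetic in the local marginal polytope.
- Parametric linear programs with exponentially many breakpoints go back to Murty [15], and were used for regularization paths in [8].
- We use the expansion of $x(1-x)$ in iterates of the tent map [20] and its linear programming relaxation [3].
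- Huber functions are familiar worst cases for first-order methods [5].
- We track the usual Lyapunov function of Nesterov's method [1, 17], which we also need to bound from below.

### 1.3 Notation and organization of the paper

Norms are Euclidean, and $\tilde O$ hides powers of $\log N$. The letters $k,n$ count outer iterations, and $N$ counts inner steps or calls to `lmo`.

Section 2 defines the inner steps. Section 3 recalls the algorithm and proves the upper bound. Section 4 presents the instances and the lower bound. The technical proofs are in Appendices A and B.

## 2 Frank-Wolfe steps

For a parameter $\gamma>0$ and a dual point $\bar y$, the subproblem is to minimize

$$F(x)=f(x)+\langle\bar y,Ax\rangle+\tfrac\gamma2\|Ax\|^2\tag{2}$$

over $\mathcal P$. Its FW gap at $x$ is $\max_{v\in\mathcal P}\langle\nabla F(x),x-v\rangle$. This equals $\mathcal L(x,y)-H(y)$ for $y=\bar y+\gamma Ax$.

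We call a move from $x\in\mathcal P$ to $x'=x+\lambda d\in\mathcal P$, with $\lambda\ge0$, an *elementary step* if it satisfies two conditions.

- The direction $d$ is $v-x$, $x-v$ or $v-v'$ for vertices $v,v'$ of $\mathcal P$, or it changes only one block.
- The step does not pass the minimum of $F$ on its line, that is, $\langle\nabla F(x'),x'-x\rangle\le0$.

The vertices may be chosen by any rule. With exact line search on the feasible segment, the steps of classical FW, AFW, pairwise FW [13] and DiCG [7, 2] are elementary. Each of these steps calls `lmo` at least once.

**Lemma 1.** *An elementary step satisfies $F(x)-F(x')\ge\frac\gamma2\|A(x'-x)\|^2$.*

*Proof.* We have $F(x)=F(x')+\langle\nabla F(x'),x-x'\rangle+\frac\gamma2\|A(x-x')\|^2$, and the middle term is nonnegative. ∎

## 3 Upper bound: dual proximal point algorithm

For problem (1), the first algorithm of [12] reads as follows. Let $F_k$ be the function (2) with $\bar y=\bar y_{k-1}$.

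> **Algorithm 1.** Choose $x_0\in\mathcal P$ and set $y_0=\bar y_0=0$. For $k=1,2,\dots$:
>
> 1. Starting from $x_{k-1}$, apply inner steps to $F_k$, ending at a point $x_k$ with FW gap at most $\varepsilon_k$.
> 2. Set $y_k=\bar y_{k-1}+\gamma Ax_k$ and $\bar y_k=y_k+\frac{t_k-1}{t_{k+1}}(y_k-y_{k-1})$.

The primal output is $x_n^e=\sum_{k\le n}t_kx_k/\sum_{k\le n}t_k$. The dual output is $y_n$ or a convex combination of the $y_k$. The test in step 1 says that

$$\mathcal L(x_k,y_k)\le H(y_k)+\varepsilon_k.\tag{3}$$

Put $t_0=0$ and $\rho_k=t_{k-1}^2-t_k^2+t_k$. Throughout, we assume that for some constants $C\ge1$ and $\alpha>2$,

$$\gamma\ge\frac1C,\qquad1=t_1\le t_2\le\cdots,\qquad t_k\ge\frac kC,\qquad\rho_k\ge0,\qquad\gamma\varepsilon_k\le Ck^{-\alpha}.\tag{4}$$

These conditions imply $t_k\le t_{k-1}+1$, and hence $t_k\le k$. They cover both accelerated choices in [12].

- Nesterov's sequence has $\rho_k=0$.
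- The sequence $t_k=(k+a-1)/a$ with $a\ge2$ has $\rho_k\ge0$. For $a=2$ it has $\rho_k\le1/4$.

Let $u_0=0$ and $u_k=y_{k-1}+t_k(y_k-y_{k-1})$. Step 2 gives

$$u_k=u_{k-1}+\gamma t_kAx_k,\qquad y_k=\Big(1-\frac1{t_k}\Big)y_{k-1}+\frac1{t_k}u_k.\tag{5}$$

In particular, $y_k$ is a convex combination of $u_0,\dots,u_k$. The next estimate is of a known type, since (3) is an $\varepsilon$-subgradient condition (see [19]).

**Proposition 2.** *For every $k\ge1$,*

$$t_k^2[H^\star-H(y_k)]+\frac1{2\gamma}\|u_k-y^\star\|^2\le\frac1{2\gamma}\|y^\star\|^2+\sum_{j\le k}t_j^2\varepsilon_j.$$

*Proof.* By (5) and (3),

$$\begin{aligned}\frac{\|u_k-y^\star\|^2-\|u_{k-1}-y^\star\|^2}{2\gamma}&\le t_k\langle Ax_k,u_k-y^\star\rangle\\&=t_k^2\mathcal L(x_k,y_k)-(t_k^2-t_k)\mathcal L(x_k,y_{k-1})-t_k\mathcal L(x_k,y^\star)\\&\le t_k^2\varepsilon_k-t_k^2[H^\star-H(y_k)]+(t_k^2-t_k)[H^\star-H(y_{k-1})].\end{aligned}$$

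Use $t_k^2-t_k\le t_{k-1}^2$ and sum. ∎

**Theorem 3.** *Assume (4) with $\alpha>3$, and also $\gamma\varepsilon_k\ge k^{-\alpha}/C$ and $\|y^\star\|\le C$. Let $D=\max\{1,\operatorname{diam}A\mathcal P\}$, and let $x_0$ be a vertex minimizing $f$. Suppose step 1 runs classical FW or AFW with exact line search until the test is passed.*

*Then the first $n$ iterations make $O(\gamma^2D^2n^{\alpha+1})$ calls to `lmo`, and both $H^\star-H(y_n)$ and $\|Ax_n^e\|$ are $O(1/(\gamma n^2))$. The constants depend only on $C$ and $\alpha$.*

*Proof.* Since $\sum_jt_j^2\gamma\varepsilon_j=O(1)$, Proposition 2 bounds the dual gap and gives $\|u_k\|=O(1)$. The infeasibility bound follows from $u_n=\gamma(\sum_{k\le n}t_k)Ax_n^e$.

Let $L=\gamma D^2$. The FW gap at the start of iteration $k$ is at most $L$ for $k=1$, and at most $\varepsilon_{k-1}+D\|\bar y_{k-1}-\bar y_{k-2}\|=O(L)$ for $k\ge2$. So $F_k^\downarrow:=F_k-\min_{\mathcal P}F_k$ is $O(L)$ throughout the iteration.

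A *drop step* is an away step of maximal length. Any other step, taken at a point with FW gap $G$, decreases $F_k$ by at least $\min\{G/2,G^2/(2L)\}$. As $G\ge F_k^\downarrow$, such a step increases $1/F_k^\downarrow$ by $\Omega(1/L)$. After $O(L/\varepsilon_k)$ of them we have $F_k^\downarrow\le\varepsilon_k$. Each further one with $G>\varepsilon_k$ gains $\Omega(\varepsilon_k^2/L)$, so there are $O(L/\varepsilon_k)$ more.

A drop step removes an atom, and any other step adds at most one. Drop steps therefore at most double the total, which is $O(\sum_{k\le n}L/\varepsilon_k)$. ∎

This proof ignores linear convergence and gains nothing from the warm starts. We now show that its count is nevertheless of the right order in $n$ for $3<\alpha\le4$.

## 4 Lower bound: a family of MRFs

**Theorem 4.** *Let $C\ge1$, $2<\alpha\le4$ and $p=\min\{\alpha+1,2\alpha-2\}$. There are $c>0$ and $n_0$, depending only on $C$ and $\alpha$, with the following property.*

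*For all $\gamma\ge1/C$ and $n\ge n_0$ there is an MRF as in Section 1.1 with $O(\log(n+\gamma))$ nodes, at most 20 labels per node, and costs in $\{0,1,+\infty\}$. For its relaxation, $-H$ is coercive and $\|y^\star\|\le4$.*

*Run Algorithm 1 on this instance with elementary steps, any $x_0\in\mathcal P$, and parameters satisfying (4). If $\alpha<4$, assume also that $\rho_k\le C$ for all $k$. Then:*

*(a) The first $n$ iterations take at least $c\gamma^2n^p$ inner steps.*

*(b) Every $y\in\operatorname{conv}\{y_0,\dots,y_n\}$ has $H^\star-H(y)\ge c/(\gamma n^2)$. Also $\|Ax_n^e\|\ge c/(\gamma n^2)$.*

**Corollary 5.** *Fix $\gamma$, $\{t_k\}$ and $\{\varepsilon_k\}$ as in Theorem 4, and use AFW, pairwise FW or DiCG with line search. For every large $N$ there is an MRF with $O(\log N)$ nodes on which all dual outputs obtained within $N$ calls to `lmo` have gap $\Omega(N^{-2/p})$.*

*For the parameters of [12, Theorem 12] this gap is $\Omega(N^{-2/5})$. On these instances the constant in a bound $O(\log^2N/N^2)$ is exponential in the number of nodes.*

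*Proof.* Take the least $n$ with $c\gamma^2n^p>N$. The tolerances of [12, Theorem 12] satisfy (4) with $\alpha=4$, which gives $p=5$. The constant must then be $\Omega(N^{8/5}/\log^2N)$. ∎

### 4.1 The instances

A *divider* is a block with $i\le2$ input bits and $j$ output bits, where $i+2\le j\le4$. Its patterns are those in which the outputs sum to one plus the sum of the inputs. Every output is linked to the same bit of another block, called the *target*. If these links have residual zero, the target has the value

$$\frac{1+\text{sum of the inputs}}j\in\Big[\frac14,\frac34\Big].$$

A divider has at most 20 patterns.

An instance has positive integer parameters $\ell,\ell',\ell'',m$ and consists of the following parts. Costs that are not mentioned are zero.

- **Two levers**, of lengths $\ell$ and $\ell'$. A lever of length $\ell$ has a one-bit block $s_0$ with cost $s_0$. For $j=1,\dots,\ell$ it has a divider with input $s_j$, three outputs and target $s_{j-1}$. It also has an *anchor*, which is a divider with no input, two outputs and target $s_0$. The bit $s_\ell$ is its *handle*.
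- **A sawtooth.** Let $g_0$ be the handle of the first lever. For $i=1,\dots,m$ there is a block with bits $b_i,b_i',g_i$, whose patterns satisfy $g_i=b_i\oplus b_i'$. There are links from $g_{i-1}$ to $b_i$ and to $b_i'$.
- **An accumulator.** It has a one-bit block $q_0$ with cost $1-q_0$. For $j=1,\dots,\ell''+m$ it has a divider with four outputs and target $q_{j-1}$. This divider has the input $q_j$ unless $j=\ell''+m$. If $j=\ell''+i$ with $i\ge1$, it has an input $\hat g_i$, which receives a link from $g_i$.

Let $\xi(x)$ and $\xi'(x)$ be the values of the two handles minus $\frac12$. Define

$$Q(x)=\frac14-\sum_{i=1}^m4^{-i}g_i(x),\qquad T(\theta)=2\min\{\theta,1-\theta\},\qquad\mathcal G=2^{-m}\mathbb Z\cap\Big[-\frac12,\frac12\Big].$$

We have $|Q|\le1$ on $\mathcal P$. The iterate $T^m$ is $2^m$-Lipschitz on $[0,1]$, and $T^m(j2^{-m})=j\bmod2$.

**Lemma 6.** *(a) There are vectors $e,e',\hat y$ and a number $f_0$ such that, on $\mathcal P$,*

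$$\langle e,Ax\rangle=3^{-\ell}\xi(x),\qquad\langle e',Ax\rangle=3^{-\ell'}\xi'(x),\qquad f(x)=f_0+4^{-\ell''}Q(x)+\langle\hat y,Ax\rangle.$$

*They satisfy $e\perp e'$, $\|e\|^2,\|e'\|^2\in[\frac12,1]$, $\|\hat y\|\le2$ and $\langle\hat y,e\rangle=\langle\hat y,e'\rangle=\frac12$.*

*(b) Every $r\perp e,e'$ with $\|r\|\le\frac1{10}$ equals $Ax$ for some $x\in\mathcal P$ with $\xi(x)=\xi'(x)=0$.*

*(c) For $a\in\mathcal G$ and $|a'|\le\frac12$ there is $x\in\mathcal P$ with $\xi(x)=a$, $\xi'(x)=a'$, $Q(x)=a^2$ and $\|Ax\|\le2(3^{-\ell}|a|+3^{-\ell'}|a'|)$.*

*(d) For $x\in\mathcal P$ and $\theta\in[0,1]$,*

$$Q(x)+(1-2\theta)\xi(x)+(\theta-\tfrac12)^2\ge4^{-m}\big(g_m(x)-T^m(\theta)\big)^2-2\|Ax\|.$$

*In particular, $Q(x)\ge\xi(x)^2-2\|Ax\|$.*

*(e) We have $H^\star=f_0$, some dual solution has norm at most 4, and $-H$ is coercive.*

The next lemma says that an elementary step cannot move the last bit of the sawtooth without decreasing the objective.

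**Lemma 7.** *An elementary step from a point $x$ with $\|Ax\|\le\frac12$ satisfies*

$$\big(g_m(x')-g_m(x)\big)^2\le\frac8\gamma\,[F(x)-F(x')].$$

### 4.2 Overall argument

The idea is as follows. The multiplier along $e'$ moves so slowly that the error stays of order $1/(\gamma n^2)$ for $n$ iterations. Along $e$, the function $-H$ is close to a Huber function whose quadratic part is divided into $J=2^m$ pieces. Momentum carries the iterates across this part $\Omega(S)$ times, for a parameter $S$. At each new piece, the test (3) forces $g_m$ to switch between values near 0 and near 1. The total decrease of the subproblem objectives is very small, so Lemma 7 makes these switches expensive.

Let $\kappa$ be a large constant. Choose $m,\ell,\ell',\ell''$ so that

$$\begin{gathered}J:=2^m\in[\tfrac12,1]\cdot\frac{n^{\alpha/2-1}}{\kappa^3},\qquad S:=\min\Big\{\frac J\kappa,\ 400Cn^{2-\alpha/2}\Big\},\\\sigma:=\gamma3^{-\ell}\in[1,3]\cdot\frac S{n^2},\qquad\sigma':=\gamma3^{-\ell'}\in[\tfrac1{24},\tfrac18]\cdot\frac1{n^2},\qquad\mu:=\gamma4^{-\ell''}\in[\tfrac14,1]\cdot\frac1{\kappa n^2}.\end{gathered}\tag{6}$$

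For large $n$, these four parameters are positive integers of size $O(\log(n+\gamma))$. Let $n_1=\lceil n/2\rceil$. The next statement uses only the test (3) and step 2 of the algorithm. It does not depend on how the points $x_k$ are computed.

**Proposition 8.** *Assume the conditions on the parameters in Theorem 4. If $\kappa$ is large enough in terms of $C,\alpha$, and $n$ is large enough in terms of $C,\alpha,\kappa$, then the following hold.*

*(a) The claims of Theorem 4(b) are true, and $\|y_k\|=O(1)$ for $k\le n$.*

*(b) $\sum_{k=n_1+1}^n|g_m(x_k)-g_m(x_{k-1})|=\Omega(SJ)$.*

*(c) $\gamma\sum_{k=n_1+1}^n[F_k(x_{k-1})-F_k(x_k)]=O(\sigma/J)$, and $\|Ax_k\|=O(\sigma)$ for $n_1\le k\le n$.*

*Proof of Theorem 4.* By Lemma 6(e) and Proposition 8(a), it remains to count the steps. Let $x$ be an inner iterate of iteration $k$, where $n_1<k\le n$. Since the steps do not increase $F_k$, and the FW gap at $x_k$ is at most $\varepsilon_k$,

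$$F_k(x_{k-1})\ge F_k(x)\ge F_k(x_k)-\varepsilon_k+\tfrac\gamma2\|A(x-x_k)\|^2.$$

All terms of the sum in Proposition 8(c) are nonnegative. Hence $\gamma^2\|A(x-x_k)\|^2=O(\sigma/J+n^{-\alpha})$. It follows that $\|Ax\|\le\frac12$ for large $n$, so Lemma 7 applies to every step of these iterations.

Let $N$ be the number of these steps. Their changes of $g_m$ have absolute sum $\Omega(SJ)$ by Proposition 8(b). The sum of the squared changes is $O(\sigma/(\gamma^2J))$ by Lemma 7 and Proposition 8(c). The Cauchy-Schwarz inequality gives

$$N=\Omega\big(\gamma^2S^2J^3/\sigma\big)=\Omega\big(\gamma^2n^2SJ^3\big).$$

Since $\kappa$ is a constant, (6) turns this into $N=\Omega(\gamma^2\min\{n^{2\alpha-2},n^{\alpha+1}\})$. ∎

**Remark 1 (other algorithms on these instances).** For the instances of Corollary 5, subgradient ascent has gap $O(\sqrt{\log N/N})$ after $N$ calls. The primal-dual algorithm of [12], with constant step sizes and tolerances $k^{-3}$, has dual gap $O(\log N/n)$ after $n$ iterations by [12, Theorem 13(a)]. Each iteration is an approximate projection onto a product of simplices. DiCG computes it with a number of calls that is polynomial in the dimension and logarithmic in the accuracy [7]. That algorithm therefore has gap $\tilde O(1/N)$ here.

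**Remark 2 (tuning $\gamma$).** Theorem 4 allows $\gamma$ to depend on a target accuracy $\epsilon$. Let $3\le\alpha\le4$ and $1/C\le\gamma\le c'/\epsilon$, with $c'$ a small constant. Taking $n=\lfloor\sqrt{c/(2\gamma\epsilon)}\rfloor$ shows that $\Omega(\gamma^2n^4)=\Omega(\epsilon^{-2})$ steps are needed. In this range, tuning can at best recover the subgradient rate.

**Remark 3 (finite costs).** For the methods in Corollary 5, started in $\mathcal P$, the cost $+\infty$ can be replaced by a number $B=O(1+\gamma)$. In the first $n$ iterations, `lmo` is called only at multipliers $\bar y_{k-1}+\gamma Ax$. Their entries are $O(1+\gamma)$ by Proposition 8(a).

Let $B$ exceed these entries and those of $y^\star$ in absolute value. A labeling of a star that pays $B$ is then improved by changing the offending leaf, so `lmo` never returns it. The run stays on the face $\mathcal P$, and $H^\star$ and the dual values of the outputs are unchanged.

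## 5 Conclusion

We have shown that, with line-search FW steps and the prescribed tolerances, the accelerated algorithm of [12] can have dual gap $\Omega(N^{-2/5})$ on MRFs with $O(\log N)$ nodes. For AFW, Nesterov's momentum and $3<\alpha\le4$, its uniform exponent is exactly $2/(\alpha+1)$. In this range, linear convergence and warm starts give no polynomial improvement over the elementary count of Theorem 3.

The exact exponent for $\alpha\le3$ remains open, and we prove nothing for $\alpha\le2$. Our argument also gives no bound on the number of `lmo` calls made with fully corrective steps, because such steps can move inside the kernel of $A$.

## Appendix A. Properties of the instances: proofs of Lemmas 6 and 7

### A.1 Proof of Lemma 6

We identify a bit with its value at $x$.

**(a)** Consider a lever, and put $\tilde s_j=s_j-\frac12$. The residuals on the outputs of its $j$-th divider sum to $R_j=\tilde s_j-3\tilde s_{j-1}$. Those of its anchor sum to $R_0=-2\tilde s_0$. Hence

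$$\sum_{j=1}^\ell3^{-j}R_j-\frac12R_0=3^{-\ell}\tilde s_\ell.$$

Let $e$ be $3^{-j}$ on the output links of the $j$-th divider of the first lever, $-\frac12$ on its anchor links, and zero elsewhere. Define $e'$ in the same way for the second lever. The supports are disjoint, and the squared norms lie in $[\frac12,\frac78]$. The cost of a lever is $s_0=\frac12-\frac12R_0$.

In the accumulator, the output residuals of divider $j$ sum to $R_j'=1+q_j+\hat g_{j-\ell''}-4q_{j-1}$, where absent bits count as zero. Telescoping gives

$$1-q_0=\text{const}+\sum_j4^{-j}R_j'+\sum_i4^{-\ell''-i}(g_i-\hat g_i)+4^{-\ell''}Q(x).$$

So let $\hat y$ be $-\frac12$ on the four anchor links, $4^{-j}$ on the output links of divider $j$ of the accumulator, $4^{-\ell''-i}$ on the link into $\hat g_i$, and zero elsewhere. Then $\|\hat y\|^2\le1+\frac5{15}$ and $\langle\hat y,e\rangle=\langle\hat y,e'\rangle=\frac12$.

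**(b)** The values attainable by the bits of a divider are all points of the unit cube that satisfy its equation. Indeed, a single equation with coefficients $\pm1$ and an integer right-hand side cuts out an integral polytope.

Suppose the inputs of a divider have values in $[0,1]$. Let $\bar o\in[\frac14,\frac34]$ be the resulting mean of its outputs. Let $r_v$ be the prescribed residuals on its output links, and let $\bar r$ be their mean. Give output $v$ the value $\bar o+r_v-\bar r$, and give the target the value $\bar o-\bar r$. These values lie in $[0,1]$ and realize the residuals.

Now set both handles and all $g_i$ to $\frac12$. Give each of $b_i,b_i',\hat g_i$ the value $\frac12$ minus the prescribed residual on its link. The values attainable in a sawtooth block form the tetrahedron

$$|b_i-b_i'|\le g_i\le\min\{b_i+b_i',\,2-b_i-b_i'\},\tag{7}$$

which contains the chosen values. Apply the preceding paragraph along both levers and the accumulator, in order of decreasing $j$. Give the two outputs of each anchor the values $\frac12+r_v-\bar r$.

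Then $Ax-r$ vanishes off the anchor links and is equal on the two links of each anchor. By (a) it is orthogonal to $e$ and $e'$. Hence it is zero.

**(d)** Let $\psi(g,\theta)=g-2g\theta+\theta^2=(g-\theta)^2+g(1-g)$. For $\theta\le\frac12$,

$$\psi(g_{i-1},\theta)-\tfrac14g_i-\tfrac14\psi(g_i,T(\theta))=(1-2\theta)\big(g_{i-1}-\tfrac12g_i\big).$$

For $\theta\ge\frac12$ the right-hand side is $(2\theta-1)(1-g_{i-1}-\frac12g_i)$ instead, because $\psi(1-g,1-\theta)=\psi(g,\theta)$. By (7), both expressions are at least $-\|Ax\|$.

Apply this with $T^{i-1}(\theta)$ in place of $\theta$, multiply by $4^{1-i}$, and sum over $i$. We get

$$\psi(g_0,\theta)-\sum_{i=1}^m4^{-i}g_i\ge4^{-m}\psi(g_m,T^m(\theta))-\tfrac43\|Ax\|.$$

The left-hand side equals $Q+(1-2\theta)\xi+(\theta-\frac12)^2$, which proves the first claim. For the second, take $\theta=g_0$.

**(c)** Set the handles to $a+\frac12$ and $a'+\frac12$. Set $b_i=b_i'=g_{i-1}$ and $\hat g_i=g_i=T(g_{i-1})$, which satisfies (7). Fill in the dividers other than the anchors as in (b), with zero residuals. Give the anchor outputs the value $\frac12$.

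Only the four anchor links can have nonzero residuals. These have absolute value $3^{-\ell}|a|$ in the first lever and $3^{-\ell'}|a'|$ in the second.

For $\theta=g_0$, every right-hand side summed in the proof of (d) is zero. Since $g_m\in\{0,1\}$, we obtain $Q-a^2=4^{-m}\psi(g_m,g_m)=0$.

**(e)** Part (c) with $a=a'=0$ gives a feasible point of cost $f_0$. By (d), $Q(x)+2\|Ax\|\ge0$ on $\mathcal P$. The minimax theorem gives a vector $z$ with $\|z\|\le2$ and $Q(x)+\langle z,Ax\rangle\ge0$ on $\mathcal P$. Thus $y^\star=4^{-\ell''}z-\hat y$ has $H(y^\star)\ge f_0$ and $\|y^\star\|\le4$.

Suppose $\langle y,Ax\rangle\ge0$ on $\mathcal P$. By (b), $y$ lies in the span of $e,e'$. By (a) and (c), $y=0$. So $0$ is an interior point of $A\mathcal P$, and $-H$ is coercive. ∎

### A.2 Proof of Lemma 7

Extend the bit values linearly to directions. By Lemma 1 it suffices to prove $|g_m(d)|\le2\|Ad\|$.

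Suppose $d=v-v'$. Then $Ad$ is an integer vector and $g_m(d)\in\{0,\pm1\}$, so the claim holds if $Ad\ne0$. If $Ad=0$, the last divider of the accumulator gives $g_m(d)=\hat g_m(d)=4q_{\ell''+m-1}(d)$. This is a multiple of four, so it is zero.

Suppose $d=\pm(v-x)$. At a vertex the two outputs of an anchor differ, so $\|Av\|\ge1$. Hence $\|Ad\|\ge\frac12$, while $|g_m(d)|\le1$.

Suppose $d$ changes one block. Then either $g_m(d)=0$ or $\hat g_m(d)=0$. In the second case $g_m(d)$ is a coordinate of $Ad$. ∎

## Appendix B. Analysis of Algorithm 1: proof of Proposition 8

### B.1 Proof preliminaries

Constants in $O$, $\Omega$ and $\Theta$ depend only on $C$ and $\alpha$. We first fix $\kappa$ large and then take $n$ large. The symbol $o(1)$ refers to $n\to\infty$, uniformly in $\gamma\ge1/C$. With $\tau=\mu/J^2$, the choice (6) gives

$$\begin{gathered}400C\le S\le J/\kappa,\qquad SJ=O(n/\kappa^3),\qquad\tau=\Theta(\kappa^5n^{-\alpha}),\\\max\{\mu,\sigma',n^{-\alpha}\}\le\sigma=O(n^{-\alpha/2}),\qquad n\sigma=o(1).\end{gathered}\tag{8}$$

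**Coordinates.** For a dual point $y$, write $y+\hat y=\zeta e+\zeta'e'+w$ with $w\perp e,e'$. By Lemma 6(a,e),

$$\tilde{\mathcal L}(x,y):=\gamma[\mathcal L(x,y)-H^\star]=\mu Q(x)+\sigma\zeta\xi(x)+\sigma'\zeta'\xi'(x)+\langle w,\gamma Ax\rangle.\tag{9}$$

Lemma 6(b), applied to a vector $r$ opposite to $w$, gives

$$\gamma[H(y)-H^\star]\le\mu-\gamma\|w\|/10.\tag{10}$$

Let $\zeta_k,\zeta_k',w_k$ be the coordinates of $y_k$, and let $\pi_k$ be the $\zeta$-coordinate of $u_k$. Put

$$\delta_k=\zeta_k-\zeta_{k-1},\quad\xi_k=\xi(x_k),\quad\xi_k'=\xi'(x_k),\quad r_k=\gamma Ax_k,\quad\nu=\|e\|^{-2}\in[1,2].$$

Then $\pi_0=\zeta_0=\nu/2\in[\frac12,1]$, and

$$\pi_k=\pi_{k-1}+\nu\sigma t_k\xi_k=\zeta_k+(t_k-1)\delta_k,\qquad\delta_{k+1}=\frac{t_k-1}{t_{k+1}}\delta_k+\nu\sigma\xi_{k+1}.\tag{11}$$

In particular, $|\pi_k-\pi_0|\le\sigma k^2$. The same computation for the second lever gives a displacement of at most $\sigma'n^2\le\frac18$. By (5), for $k\le n$,

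$$\zeta_k'\in[\tfrac38,\tfrac98],\qquad|\zeta_k'-\zeta_{k-1}'|\le1/t_k.\tag{12}$$

**The Huber function.** Define

$$h(\zeta)=\max_{|a|\le1/2}(-\mu a^2-\sigma\zeta a)\ge0,\qquad W=\frac\mu\sigma=\Theta\Big(\frac1{\kappa S}\Big).$$

The maximizer $a(\zeta)$ is the projection of $-\zeta/(2W)$ onto $[-\frac12,\frac12]$, and the derivative of $h$ is $-\sigma a(\zeta)$. For $|\xi|\le\frac12$,

$$\mu\xi^2+\sigma\zeta\xi+h(\zeta)\ge\mu(\xi-a(\zeta))^2,\tag{13}$$

with equality if $|\zeta|\le W$.

Call an index $k\le n$ *regular* if $|\pi_j|\le3$ for all $j\le k$. By (5), a regular index has $|\zeta_k|\le3$ and $|\delta_k|\le6/t_k$. Lemma 10 will show that all indices are regular.

**Lemma 9.** *Let $k\ge1$ be regular.*

*(a) $\|w_k\|+\|r_k\|=O(\sigma+k^{-\alpha})$.*

*(b) For every $a\in\mathcal G$,*

$$\mu Q(x_k)+\sigma\zeta_k\xi_k+\sigma'\zeta_k'(\xi_k'+\tfrac12)\le\mu a^2+\sigma\zeta_ka+O(k^{-\alpha}).$$

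*(c) Both $|\mu Q(x_k)+\sigma\zeta_k\xi_k+h(\zeta_k)|$ and $\sigma'(\xi_k'+\frac12)$ are $O(\tau+k^{-\alpha})$.*

*(d) If $|\zeta-\zeta_k|\le6/t_k$, then $|\xi_k-a(\zeta)|=O\big(J^{-1}(n/k)^{\alpha/2}\big)$.*

*Proof.* **(a)** Since $\alpha>2$, Proposition 2 gives $\gamma[H^\star-H(y_k)]=O(1/k)$. By (10), $\|w_k\|=O(1/k)$. Also $\|w_0\|\le2$.

Let $r_k^\perp$ be the component of $r_k$ orthogonal to $e,e'$. With $w_{-1}=w_0$, step 2 of the algorithm gives

$$\|r_k^\perp\|\le\|w_k\|+2\|w_{k-1}\|+\|w_{k-2}\|.\tag{14}$$

So $\|r_k^\perp\|\le\gamma/20$ once $k$ exceeds a constant. For such $k$, relations (9), (3) and (10) give

$$-O(\sigma)-\gamma\|w_k\|/20\le\tilde{\mathcal L}(x_k,y_k)\le\mu-\gamma\|w_k\|/10+Ck^{-\alpha}.$$

Thus $\|w_k\|=O(\sigma+k^{-\alpha})$. For bounded $k$ this is already known. The bound on $r_k$ follows from (14), since its components along $e,e'$ are $O(\sigma)$.

**(b)** In (3), compare $x_k$ with the point $x$ given by Lemma 6(c) for $a$ and $a'=-\frac12$. It has $\|\gamma Ax\|=O(\sigma)$. By (a) and (8), both terms involving $w_k$ in (9) are $O((\sigma+k^{-\alpha})^2)=O(k^{-\alpha})$.

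**(c)** In (b), take the point $a\in\mathcal G$ nearest to $a(\zeta_k)$. If $|\zeta_k|>W$, then $a=a(\zeta_k)$. Otherwise equality holds in (13). In both cases the right-hand side of (b) is at most $-h(\zeta_k)+\tau+O(k^{-\alpha})$.

On the other hand, $\mu\|Ax_k\|=O(k^{-\alpha})$ by (a) and (8). Lemma 6(d) and (13) then give

$$\mu Q(x_k)+\sigma\zeta_k\xi_k+h(\zeta_k)\ge\mu(\xi_k-a(\zeta_k))^2-O(k^{-\alpha}).\tag{15}$$

Both claims follow, because $\zeta_k'\ge\frac38$ and $\xi_k'+\frac12\ge0$.

**(d)** By (c), (15) and (8),

$$(\xi_k-a(\zeta_k))^2=O\big((\tau+k^{-\alpha})/\mu\big)=O\big(J^{-2}(n/k)^\alpha\big).$$

Moreover, $|a(\zeta)-a(\zeta_k)|\le3/(Wt_k)=O(\kappa S/k)=O(J^{-1}n/k)$. ∎

The next lemma shows that the motion along $e$ keeps a constant fraction of its energy. Let $E_k=t_k^2h(\zeta_k)+\pi_k^2/(2\nu)$.

**Lemma 10.** *We have $|\pi_k|\le2$ for all $k\le n$. There is $c_1>0$, independent of $\kappa$, such that $E_k\ge c_1$ for $n_1\le k\le n$.*

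*Proof.* By (11),

$$\frac{\pi_k^2-\pi_{k-1}^2}{2\nu}=t_k\sigma\xi_k\zeta_k+(t_k^2-t_k)\sigma\xi_k\delta_k-\frac\nu2t_k^2\sigma^2\xi_k^2.$$

Therefore

$$E_k=E_{k-1}-\rho_kh(\zeta_{k-1})+\omega_k,\tag{16}$$

where

$$\omega_k=t_k\big[h(\zeta_k)+\sigma\zeta_k\xi_k\big]+(t_k^2-t_k)\big[h(\zeta_k)-h(\zeta_{k-1})+\sigma\xi_k\delta_k\big]-\frac\nu2t_k^2\sigma^2\xi_k^2.$$

We bound the absolute sum of each of the three terms over the regular indices.

- The first bracket is $O(\sigma)$, and by Lemma 9(c) it is also $O(\mu+k^{-\alpha})$. The contribution is $O(n^2\mu)+O(\sum_kk\min\{\sigma,k^{-\alpha}\})$. This is $O(1/\kappa)+o(1)$, since $\alpha>2$ and $\sigma\to0$.
- The second bracket is $\sigma\int_{\zeta_{k-1}}^{\zeta_k}(\xi_k-a(\zeta))\,d\zeta$. By Lemma 9(d), the contribution is $O\big(\frac\sigma J\sum_{k\le n}k(n/k)^{\alpha/2}\big)$. For $\alpha<4$ this is $O(S/J)=O(1/\kappa)$. For $\alpha=4$ it is $O(S\log n/J)=o(1)$.
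- The third term contributes $O(n^3\sigma^2)=O(S^2/n)=O(1/\kappa)$.

So $\sum|\omega_k|=O(1/\kappa)$ over the regular indices.

Suppose $|\pi_j|\le2$ for all $j<k$. Then $|\pi_k|\le2+n\sigma\le3$, so $k$ is regular. Since $E_0\le\frac14$, equation (16) gives $E_k\le\frac14+O(1/\kappa)\le1$. Hence $|\pi_k|\le2$, and the first claim follows by induction.

For the second claim, let $k_1=\lfloor\frac12\sigma^{-1/2}\rfloor$. Then $k_1\le n/2$ and $k_1\to\infty$. Also $\pi_{k_1}\ge\frac12-\sigma k_1^2\ge\frac14$, so $E_{k_1}\ge\frac1{64}$. By (16),

$$E_k\ge\big(1-\rho_k/t_{k-1}^2\big)E_{k-1}-|\omega_k|.$$

As $\rho_k\le t_k$, the ratio $\rho_k/t_{k-1}^2$ is $O(1/k)$, and so it is at most $\frac12$ for $k>k_1$. Its sum over $k_1<k\le n$ is $O(1)$. For $\alpha<4$ this follows from $\rho_k\le C$, and for $\alpha=4$ it follows from $k_1=\Omega(n)$. Hence $E_k\ge\Omega(1)-O(1/\kappa)$ for $k_1\le k\le n$. ∎

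### B.2 Proof of Proposition 8(a)

The bound $\|y_k\|=O(1)$ follows from (12) and Lemmas 9(a) and 10.

Let $y\in\operatorname{conv}\{y_0,\dots,y_n\}$. By (12), its coordinate $\zeta'$ is at least $\frac38$. If $\|w\|\le\frac18$, insert into (9) the point of Lemma 6(c) with $a=0$ and $a'=-\frac12$. This gives

$$\gamma[H(y)-H^\star]\le-\tfrac3{16}\sigma'+\tfrac18\sigma'=-\tfrac1{16}\sigma'.$$

If $\|w\|>\frac18$, the same bound follows from (10) for large $n$.

By Lemma 9(c), $\xi_k'+\frac12=O(J^{-2}+n^2k^{-\alpha})$. This is $o(1)$ uniformly for $k\ge n/\log n$, and these indices carry weight $1-o(1)$ in $x_n^e$. Hence $\xi'(x_n^e)\le-\frac14$ for large $n$. It follows that $\|Ax_n^e\|\ge|\langle e',Ax_n^e\rangle|\ge\sigma'/(4\gamma)$. ∎

### B.3 Proof of Proposition 8(b)

Call an index $k\in[n_1,n]$ *inside* if $|\zeta_k|\le W$, and *outside* otherwise. Divide $[n_1,n]$ into maximal runs of one type. By (8), throughout this range

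$$|\delta_k|=O(1/n)=O(\kappa^{-2}W/J).\tag{17}$$

In particular, no step jumps over $[-W,W]$.

**Outside runs.** Suppose $\zeta_k>W$ on a run. Then $a(\zeta_k)=-\frac12$, so $\xi_k\le-\frac14$ by Lemma 9(d). By (11), $\pi_k-\pi_{k-1}\le-S/(8Cn)$. Since $|\pi_k|\le2$, the run has at most $32Cn/S$ indices. The case $\zeta_k<-W$ is symmetric.

**Inside runs.** At an inside index, $t_k^2h(\zeta_k)\le n^2\mu/4=O(1/\kappa)$ and $|\zeta_k|=O(1/\kappa)$. Lemma 10 gives $|\pi_k|=\Omega(1)$, and then (11) gives $|\delta_k|=\Omega(1/n)$.

Since $(t_k-1)/t_{k+1}\ge\frac12$ and $\sigma=o(1/n)$, the next increment $\delta_{k+1}$ has the same sign as $\delta_k$. So the motion is monotone through an inside run, including the steps that enter and leave it. The run has $1+O(Wn)\le32Cn/S$ indices when $\kappa$ is large.

There are therefore at least $S/(64C)\ge6$ runs. Discard the first and the last. There remain $\Omega(S)$ inside runs, and each crosses $[-W,W]$ from one end to the other.

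**One crossing.** Along such a run, let $\theta_k=\frac12-\zeta_k/(2W)$, so that $\sigma\zeta_k=\mu(1-2\theta_k)$. By (17), $\theta_k$ moves monotonically across $[0,1]$ in steps of size $O(\kappa^{-2}/J)$. For each $j=0,\dots,J$, choose an index $k$ of the run with $|\theta_k-j/J|=O(\kappa^{-2}/J)$. These indices occur in monotone order.

Combine Lemma 6(d) at $\theta=\theta_k$ with Lemma 9(b) at $a=j/J-\frac12$. This gives

$$\tau\big(g_m(x_k)-T^m(\theta_k)\big)^2\le\mu(\theta_k-j/J)^2+O(n^{-\alpha})=O(\kappa^{-4}\tau).$$

Also $|T^m(\theta_k)-(j\bmod2)|=O(\kappa^{-2})$. For large $\kappa$, the value $g_m(x_k)$ is therefore within $\frac14$ of $j\bmod2$. Each crossing contributes at least $J/2$ to the variation of $g_m$, and the total is $\Omega(SJ)$. ∎

### B.4 Proof of Proposition 8(c)

The bound on $\|Ax_k\|$ follows from Lemma 9(a). For $n_1\le k\le n$, define

$$\begin{aligned}\Psi_k(y)&=\tilde{\mathcal L}(x_k,y)+h(\zeta)+\tfrac12\sigma'\zeta'\\&=\big[\mu Q(x_k)+\sigma\zeta\xi_k+h(\zeta)\big]+\sigma'\zeta'(\xi_k'+\tfrac12)+\langle w,r_k\rangle.\end{aligned}$$

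By Lemma 9(a,c), $|\Psi_k(y_k)|=O(\tau)$.

Let $y$ be $\bar y_{k-1}$ or $\bar y_k$. Its coordinates $\zeta,\zeta'$ differ from those of $y_k$ by at most $6/t_k$, and its coordinate $w$ differs by $O(\sigma)$. The bracket has derivative $\sigma(\xi_k-a(\zeta))$ in $\zeta$. So Lemma 9(a,c,d) gives

$$|\Psi_k(y)-\Psi_k(y_k)|=O\Big(\frac\sigma{Jn}+\frac\tau n+\sigma^2\Big).\tag{18}$$

The terms added to $\tilde{\mathcal L}$ in $\Psi_k$ do not depend on $k$. Therefore

$$\gamma[F_k(x_{k-1})-F_k(x_k)]=\Psi_{k-1}(\bar y_{k-1})-\Psi_k(\bar y_{k-1})+\tfrac12\|r_{k-1}\|^2-\tfrac12\|r_k\|^2.$$

Use (18) to replace the first two terms by $\Psi_{k-1}(y_{k-1})-\Psi_k(y_k)$, and sum over $n_1<k\le n$. The sum telescopes and is $O(\sigma/J+\tau+n\sigma^2)$. By (8), $\tau\le\sigma/J$ and $n\sigma=O(S/n)=O(1/J)$. The total is $O(\sigma/J)$. ∎
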